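Claude

*Autonomous unpublished manuscript*

Research Article

# Single Snapshot DOA Estimation beyond M/2 Sources: A Sharp Noise Exponent and a Sweep Algorithm for On-Grid Sources with a Guard Sector

For complex amplitudes, worst-case guarantees for single snapshot DOA estimation with a uniform linear array of $M$ sensors stop at $M/2$ sources, or one source per two beamwidths. We show that this limit doubles when the sources lie on a grid, have bounded dynamic range, and avoid a short known sector. Let the grid spacing be at least $1/F$ beamwidths, let the amplitudes have moduli in $[1,\kappa]$, and let every $R\Delta$ beamwidths contain at most $R$ sources, where $1<\Delta<2$. Put $X=\kappa F^{2R-1}$. First, we prove that, given an empty sector of $O(\log X)$ beamwidths, a windowed fraction function model finds every source at noise level $C^{-R}\kappa X^{-1/(\Delta-1)-\varepsilon}$, independently of $M$. Second, we prove that on uniform grids, for large $F$ and $\kappa$, no estimator can improve the exponent $1/(\Delta-1)$. Finally, we give a sweep algorithm that attains this exponent with a number of operations nearly linear in the array and grid sizes.

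## 1. Introduction

When only one snapshot is available, the directions of arrival (DOA) are often estimated by finding a sparse solution of $Ax\approx y$, where the columns of $A$ are steering vectors on a grid. Wang et al. [1] replace the 0-norm in this problem by the fraction function

$$g_p(x)=\frac{|x|}{\sqrt{|x|^2+p}}. \tag{1}$$

Their aim is a guarantee that survives grid refinement, where coherence and RIP conditions fail, and that reaches as many sources as possible. They take the classical uniqueness bound $K<(M+1)/2$ as the optimal number of sources. This paper shows that, under mild side information, the optimum is about twice as large, and it determines the cost in noise.

### 1.1. The Limits of Existing Guarantees

We measure directions in beamwidths, so that the circle of directions has length $M$. Stable recovery has been studied mainly at densities of at most one source per two beamwidths.

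Donoho [2] introduced the on-grid model with at most $R$ sources in a window and showed that noise amplification is polynomial in the refinement factor $F$. The sharp power $F^{2R-1}$ was later obtained for sparse and clustered supports [3, 4]. Convex methods for general amplitudes need a separation above two beamwidths [5]. Moitra [6] proved a phase transition at two beamwidths. Above it the matrix pencil method is stable. Below it there are pairs of separated signals that exponentially small noise makes indistinguishable.

Results beyond $M/2$ need other assumptions or have other goals. Generic amplitudes allow about $2M/3$ sources [7, 8], but this is not a worst-case statement. Integer amplitudes allow lattice methods [9]. Reed–Solomon codes, the finite field analogue of our model, have recently been list decoded up to capacity over prime fields [10, 11]. Those algorithms are exact and algebraic, and they do not address a small error on every sample.

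### 1.2. Contributions of This Paper

Assume that the sources lie on a grid of spacing at least $1/F$, have moduli in $[1,\kappa]$, and number at most $R$ in every $R\Delta$ beamwidths. For $R=1$ this is a minimum separation of $\Delta$. We treat the whole range $1<\Delta<2$ and write

$$X=\kappa F^{2R-1},\qquad \gamma=\frac1{\Delta-1}. \tag{2}$$

Our results are the following.

1. Suppose that a known sector of $C\log X$ beamwidths is empty and the noise is at most $C^{-R}\kappa X^{-\gamma-\varepsilon}$. Then minimizing the largest window sum of $g_p$, for small enough $p$, finds all the sources (Theorem 1). The conditions on the noise and on $p$ do not involve $M$.
2. On a uniform grid with large $F$ and $\kappa$, recovery is impossible at noise level $\kappa X^{-\gamma+\varepsilon}$ (Theorem 2).
3. Under the assumptions of item 1, one FFT and one sweep over the grid return the exact support (Theorem 3). In particular, for any $\rho<1$, regular configurations of $\rho M$ sources are resolved in $O(M\log M)$ operations at any fixed signal-to-noise ratio, once $M$ is large (Corollary 1).

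Thus, with this side information, recovery does not break down at two beamwidths. The classical tolerance $F^{-(2R-1)}$ is the limit $\Delta\to2$ of our law, and the exponent diverges only at one beamwidth.

The method decides the grid points from left to right. To separate two candidate supports that agree on the left, a beam pattern needs $2/\Delta$ nulls per beamwidth on the right but only $1/\Delta$ on the left. The array supplies one null per beamwidth on average, and we use the surplus on the left to cover the deficit on the right.

Feeding back earlier decisions is an old idea in equalization. Related uses of a known past or a seed appear in faster-than-Nyquist signaling [12], modulo sampling [13], and spatially coupled compressed sensing [14, 15]. Those works rely on discrete values or on designed random matrices. Here the matrix is that of the uniform array, the amplitudes are continuous and adversarial, and only the support is fed back. We also use the standard discretization of logarithmic potentials [16] and a test of Capon type [17].

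Section 2 introduces the model, constructs the beam pattern, and proves Theorems 1 and 2. Section 3 presents the algorithm and its consequences. Section 4 concludes.

### 1.3. Symbols

We write $\operatorname{sinc}z=(\sin z)/z$ and use natural logarithms. "Type" means exponential type of an entire function. The letter $C$ denotes constants that may change from line to line. These and the $O(\cdot)$ constants depend only on $\Delta$ and $\varepsilon$, unless stated otherwise. For the parameter $\Lambda$ chosen in Section 2.2, $a\lesssim b$ means $a\le\Lambda^{CR}b$.

## 2. The Sparse DOA Model and Its Theoretical Analysis

### 2.1. Data Model

For sensor spacing $d$ and wavelength $\lambda$, the angle $\theta$ corresponds to the direction $v=Md\sin\theta/\lambda$ on the circle $\mathbb R/M\mathbb Z$. With the phase reference at the center of the array, the steering vector is

$$A(v)_m=\exp(-2\pi i\xi_mv/M),\qquad \xi_m=m-\frac{M+1}2,\quad m=1,\dots,M .$$

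Let $F\ge2$. The grid $\Omega\subset[0,M)$ is any set of $n$ points at circular distance at least $1/F$ from each other. It has a *guard* $G$ if $\Omega\subset[0,M-G]$. For $d=\lambda/2$, after a rotation of the circle, a guard amounts to assuming $|\sin\theta|\le1-G/M$. The snapshot is

$$y=Ax+\zeta,\qquad Ax=\sum_{v\in\Omega}x_vA(v), \tag{3}$$

where $\zeta$ is noise.

We extend every $z\in\mathbb C^\Omega$ to $\Omega+M\mathbb Z$ by $z_{v+M}=(-1)^{M-1}z_v$, and supports are extended accordingly. A support is *regular* if every interval $[v,v+R\Delta)$ contains at most $R$ of its points. A vector $x$ is *admissible* if its support is regular and $1\le|x_v|\le\kappa$ on the support.

For $j\in\mathbb Z$ let $\hat y_j=A(j)^Hy/M$. All these numbers are obtained from one FFT. We measure noise by $\|\zeta\|_*=\max_j|\hat\zeta_j|$, which satisfies

$$\|\zeta\|_*\le M^{-1}\|\zeta\|_1\le M^{-1/2}\|\zeta\|_2\le\|\zeta\|_\infty. \tag{4}$$

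The recovery theorems hold for the weakest of these norms and the lower bound holds for the strongest.

Given a grid point $u$, the *local coordinate* at $u$ is $t(v)=(v-u)/(R\Delta)$. In this coordinate a regular support has at most $R$ points in each half-open unit interval.

**Lemma 1.** *Let $f$ have type at most $\pi R\Delta$ and satisfy $f(t)=O(t^{-2})$ on the real line. Then for every $z\in\mathbb C^\Omega$,*

$$\sum_{v\in\Omega+M\mathbb Z}z_vf(t(v))=\sum_{j\in\mathbb Z}\widehat{(Az)}_j\,f(t(j)). \tag{5}$$

*Proof.* The function $f(t(\cdot))$ has type at most $\pi$. Its Fourier transform $\mathcal F(\omega)=\int f(t(v))e^{2\pi i\omega v}dv$ is therefore continuous and vanishes for $|\omega|\ge1/2$. Poisson summation with period $M$ shows that the left side of (5) is $M^{-1}\sum_m\mathcal F(\xi_m/M)(Az)_m$. Poisson summation with period 1 gives $\mathcal F(\omega)=\sum_jf(t(j))e^{2\pi i\omega j}$ for $|\omega|\le1/2$. Substituting this proves (5). □

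### 2.2. A Beam Pattern with One Low Side

The two theorems of this section rest on several lemmas. For a bounded $P$-periodic function $\sigma$, define its potential by

$$V_\sigma(t)=\int_0^P\log\Big|2\sin\frac{\pi(t-s)}P\Big|\,\sigma(s)\,ds .$$

A constant function has potential zero. The next lemma gives the density of nulls that we shall use. Its constants depend only on $\beta$.

**Lemma 2.** *Let $0<\beta<1$, let $\Lambda$ be a large even integer, and let $P=\Lambda^3$. There are a $P$-periodic function $\nu$ with values in $[0,1]$ and numbers $\ell_-,\ell_+\asymp\Lambda$ with the following properties.*

*(i) $\nu=0$ on $(-\ell_-,0)$ and $\nu=1$ on $(0,\ell_+)$. Moreover $|\nu(t)-\beta|\le C\Lambda/|t|$ for $|t|\le P/2$, and the mean of $\nu$ is $\beta+O(\Lambda^{-2})$.*

*(ii) The function $U=V_\nu-V_\nu(0)$ satisfies $|U|\le\Lambda+O(1)$ on $\mathbb R$. For $|t|\le\Lambda^2$ we have $U(t)=\Psi(t)+O(1)$, where $\Psi$ is nonincreasing, $\Psi(0)=0$, and*

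$$\Psi(t)=(1-\beta)\Lambda+O(1)\quad(t\le-\ell_-),\qquad \Psi(t)=-\beta\Lambda+O(1)\quad(t\ge\ell_+). \tag{6}$$

*Proof.* Put $\alpha_-=\pi^{-1}\cot(\pi\beta/2)$ and $\alpha_+=\pi^{-1}\tan(\pi\beta/2)$. In the upper half-plane define

$$\omega(z)=\sqrt{\frac{1+z/\alpha_-}{1-z/\alpha_+}},\qquad W_0(z)=\log\frac{1+\omega(z)}{1-\omega(z)},$$

with $\omega$ in the first quadrant. Then $\operatorname{Re}W_0\ge0$ and $0\le\operatorname{Im}W_0\le\pi$.

On the real line, $0<\omega<1$ on $(-\alpha_-,0)$, $\omega>1$ on $(0,\alpha_+)$, and $\omega$ is imaginary elsewhere. So $\operatorname{Im}W_0$ equals $0$ and $\pi$ on these two intervals, and $\psi=\operatorname{Re}W_0$ vanishes outside them. At infinity $\omega=i\tan(\pi\beta/2)$, whence $W_0(z)=i\pi\beta+O(1/|z|)$.

On the two intervals,

$$t=\frac{\alpha_-\alpha_+(\omega^2-1)}{\alpha_++\alpha_-\omega^2},\qquad d\psi=\frac{2\,d\omega}{1-\omega^2}.$$

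The product $t\psi$ vanishes at their endpoints. Integration by parts therefore gives

$$\int_{-\alpha_-}^0\psi\,dt=\int_0^1\frac{2\alpha_-\alpha_+\,d\omega}{\alpha_++\alpha_-\omega^2}=1-\beta,\qquad \int_0^{\alpha_+}\psi\,dt=\int_1^\infty\frac{2\alpha_-\alpha_+\,d\omega}{\alpha_++\alpha_-\omega^2}=\beta. \tag{7}$$

Now set

$$W(z)=W_0\Big(\frac P{\pi\Lambda}\tan\frac{\pi z}P\Big),\qquad \nu=\frac{\operatorname{Im}W}\pi,\qquad \ell_\pm=\frac P\pi\arctan\frac{\pi\Lambda\alpha_\pm}P .$$

The function $W$ is periodic and analytic in the upper half-plane, with bounded imaginary part. Hence $W=\sum_{k\ge0}w_ke^{2\pi ikz/P}$ with square summable coefficients, and $w_0=W_0(i\Lambda^2/\pi)=i\pi\beta+O(\Lambda^{-2})$. Together with $|\tan s|\ge|s|$ for $|s|<\pi/2$, this proves (i).

Convolution with $\log|2\sin(\pi t/P)|$ multiplies $e^{2\pi ikt/P}$ by $-P/(2|k|)$ for $k\neq0$. It follows that $V_\nu'=-\operatorname{Re}(W-w_0)$. Thus

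$$U(t)=\Psi(t)+t\operatorname{Re}w_0,\qquad \Psi(t)=-\int_0^t\operatorname{Re}W,\qquad |t|\le P/2 .$$

The substitution $s=\frac P{\pi\Lambda}\tan\frac{\pi t}P$ has $dt=\Lambda(1+O(\Lambda^{-4}))\,ds$ on $(-\ell_-,\ell_+)$. So (7) gives (6), and also $\operatorname{Re}w_0=(\Lambda+O(1))/P$. Since $\Psi(t)$ and $t\operatorname{Re}w_0$ have opposite signs, (ii) follows. □

We next replace a density by actual nulls. Let $P$ be even and let $\sigma$ be $P$-periodic with $0\le\sigma\le2$. Define

$$m_k=\Big\lfloor\int_0^k\sigma\Big\rfloor-\Big\lfloor\int_0^{k-1}\sigma\Big\rfloor,\qquad D_\sigma(z)=\prod_{-P/2<k\le P/2}\Big(2\sin\frac{\pi(z-k)}P\Big)^{m_k}. \tag{8}$$

Extend $m_k\in\{0,1,2\}$ periodically from this range of $k$. The type of $D_\sigma$ is $\pi\bar m$, where $\bar m=P^{-1}\sum m_k$ is the mean of $\sigma$ plus $O(1/P)$.

**Lemma 3.** *If $|\operatorname{Im}z|\le1$ and $k_0$ is an integer nearest to $\operatorname{Re}z$, then*

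$$\log|D_\sigma(z)|=V_\sigma(\operatorname{Re}z)+m_{k_0}\log|z-k_0|+O(\log P).$$

*Moreover, $V_\sigma$ varies by $O(\log P)$ on each unit interval.*

*Proof.* Let $t=\operatorname{Re}z$ and $\mathcal K(s)=\log|2\sin(\pi(s-i)/P)|$. We use the identity $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$.

For $k\not\equiv k_0$, the number $\log|2\sin(\pi(z-k)/P)|$ differs from $\mathcal K(t-k)$ by $O(\operatorname{dist}(t-k,P\mathbb Z)^{-2})$. For $k\equiv k_0$ the difference is $\log|z-k_0|+O(1)$.

The maximum modulus of $\mathcal K$ and its variation over a period are $O(\log P)$. The partial sums of $m_k$ stay within $O(1)$ of the integrals of $\sigma$. Integration by parts thus gives

$$\sum_km_k\mathcal K(t-k)=\int_0^P\mathcal K(t-s)\sigma(s)\,ds+O(\log P).$$

The function $\mathcal K(s)-\log|2\sin(\pi s/P)|$ is nonnegative and has integral $\pi$ over a period. So the last integral is $V_\sigma(t)+O(1)$. The second claim follows from this and the bound on the variation of $\mathcal K$. □

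We now fix the parameters for Theorems 1 and 3. Choose $0<\delta<(\Delta-1)/6$ so small that

$$\frac1{\Delta-1-6\delta}\le\gamma+\varepsilon,\qquad\frac\delta{\Delta-1-6\delta}\le\varepsilon ,$$

and put $\beta=\Delta-1-2\delta$. Let $\Lambda$ be the least even integer with

$$\Lambda\ge\Lambda_0+\frac{\log X}{R(\beta-4\delta)} .$$

With $\ell_+$ from Lemma 2, set

$$N=\lfloor\ell_+\rfloor,\qquad L=\lceil9\Lambda/\delta\rceil,\qquad Y=e^{\delta R\Lambda},\qquad\eta_0=\kappa e^{-R\Lambda}.$$

The symbol $\lesssim$ is used finitely many times, with constants independent of $\Lambda_0$. We take $\Lambda_0=\Lambda_0(\Delta,\varepsilon)$ so large that every factor it hides is at most $Y/4$.

The choice of $\Lambda$ gives

$$\kappa e^{-\beta R\Lambda}=\eta_0e^{(1-\beta)R\Lambda}\le Y^{-4}F^{-(2R-1)}. \tag{9}$$

Since $\log X\ge R\log2$, there is also a constant $C_0=C_0(\Delta,\varepsilon)$ such that

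$$\eta_*:=C_0^{-R}\kappa X^{-\gamma-\varepsilon}\le\eta_0,\qquad Y\le C_0^RX^\varepsilon,\qquad R\Delta L\le C_0\log X. \tag{10}$$

Let $\varrho(t)=\min(1,L^2/t^2)$. The sum of $\varrho$ over any set with $O(R)$ points per unit interval is $\lesssim1$. Define

$$w(z)=\Big(\operatorname{sinc}\frac{\delta z}{3\Lambda}\Big)^{3\Lambda},\qquad H(z)=\Big(w(z)\frac{D_{1+\nu}(z-i)}{D_{1+\nu}(-i)}\Big)^R .$$

The window $w$ has type $\delta$. On the real line $|w|\le1$, and

$$|w(t)|\le e^{-3\Lambda}\varrho(t)\qquad(|t|\ge L). \tag{11}$$

**Lemma 4.** *The function $H$ has type at most $\pi R\Delta$, and $H(0)=1$. It vanishes to order at least $R$ at $k+i$ for every integer $k$, and to order at least $2R$ for $1\le k\le N$. For real $t$,*

$$|H(t)|\lesssim e^{(1-\beta)R\Lambda}\varrho(t),\qquad\text{and}\qquad|H(t)|\lesssim e^{-\beta R\Lambda}\varrho(t)\quad\text{if }t\notin(-L,N]. \tag{12}$$

*Proof.* The type is at most $R(\pi(1+\beta)+\delta+O(\Lambda^{-2}))\le\pi R\Delta$. Since $1+\nu\ge1$, all $m_k$ are at least 1. Since $1+\nu=2$ on $(0,\ell_+)$, we have $m_k=2$ for $1\le k\le N$.

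Lemma 3 gives $|H(t)|\lesssim|w(t)|^Re^{RU(t)}$. For $|t|\le L$, the bounds follow from (6), because $N\ge\ell_+-1$ and $U$ varies by $O(\log\Lambda)$ on a unit interval. For $|t|\ge L$, they follow from (11) and $U\le\Lambda+O(1)$. □

The complex zeros of $H$ can be moved onto sources. For a finite set $T\subset\mathbb R$, let

$$r_T(z)=\prod_{s\in T}\frac{z-s}{z-\lceil s\rceil-i}.$$

**Lemma 5.** *Let $T\subset(-L,\max(L,N)]$ have at most $R$ points in each half-open unit interval.*

*(i) $|r_T(z)|\lesssim1$ whenever $\operatorname{dist}(z,\mathbb Z+i)\ge1/2$, and in particular on $\mathbb R$.*

*(ii) Suppose that $0\notin T$, that the points of $T\cup\{0\}$ are at least $1/(FR\Delta)$ apart, and that $T$ has $q$ points in $(-\frac12,\frac12)$. Then $|r_T(0)|\gtrsim F^{-q}$.*

*Proof.* Each factor has modulus at most $1+2/|z-\lceil s\rceil-i|$. The number $\lceil s\rceil$ takes $O(\Lambda)$ values, each at most $R$ times. So the product is at most $\exp(CR\log\Lambda)$, which proves (i).

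Similarly $|r_T(0)|^{-1}\le\prod(1+2/|s|)$, and the points with $|s|\ge1/2$ contribute $\lesssim1$. Among the other points, the $j$th nearest to 0 has $|s|\ge j/(2FR\Delta)$. These points contribute at most $(6FR\Delta)^q/q!\le F^qe^{6R\Delta}$. □

The last lemma gives stability on a known support.

**Lemma 6.** *Let $h\in\mathbb C^\Omega$ have regular support. Let $h'\in\mathbb C^\Omega$ satisfy $\sum_{v\in I}|h'_v|\le b$ for every half-open interval $I$ of length $R\Delta$. Then*

$$\|h\|_\infty\lesssim F^{R-1}\big(\|A(h+h')\|_*+b\big).$$

*Proof.* We may assume $h\ne0$. Use the local coordinate at a point where $|h_v|$ is largest, and let $T$ consist of the other support points in $(-L,L)$. The function

$$f(z)=\Big(w(z)\frac{\sin\pi(z-i)}{\sin(-\pi i)}\Big)^Rr_T(z)$$

is entire of type at most $\pi R\Delta$. It satisfies $|f(t)|\lesssim|w(t)|^R$ on $\mathbb R$ and $|f(0)|\gtrsim F^{-(R-1)}$. Applying (5) to $h+h'$ and using (11), we obtain

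$$\|h\|_\infty\lesssim F^{R-1}\big(\|A(h+h')\|_*+b+e^{-3R\Lambda}\|h\|_\infty\big).$$

Since $F^{R-1}\le e^{R\Lambda}$, the last term can be absorbed on the left. □

### 2.3. Recovery by Minimizing the Windowed Fraction Function

The model of [1] sums $g_p$ over the whole grid. We use the largest sum over a window instead:

$$\min_{z\in\mathbb C^\Omega}\ \max_I\sum_{v\in I}g_p(z_v)\qquad\text{s.t.}\qquad\|Az-y\|\le\eta,\quad\|z\|_\infty\le\kappa. \tag{13}$$

Here $I$ runs over the half-open intervals of length $R\Delta$, and $\|\cdot\|$ is any of the four norms in (4).

**Theorem 1.** *Let $1<\Delta<2$ and $\varepsilon>0$. There is a constant $C_0=C_0(\Delta,\varepsilon)$ with the following property. Let the grid have a guard $G\ge C_0\log X$, let $x$ be admissible, and suppose that*

$$\|\zeta\|\le\eta\le\eta_*,\qquad 0<\sqrt p\le\eta_*,\qquad\text{where }\eta_*=C_0^{-R}\kappa X^{-\gamma-\varepsilon}.$$

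*Then every solution $z$ of (13) satisfies $\operatorname{supp}x=\{v:|z_v|>1/2\}$ and*

$$\|z-x\|_\infty\le C_0^RX^\varepsilon F^{R-1}(\eta+\sqrt p).$$

*Proof.* The vector $x$ is feasible and $g_p<1$. So every window sum of $g_p(z_v)$ is less than $R$.

Write $z=z'+z''$, where $z'$ keeps the entries with $g_p(z_v)\ge R/(R+1)$. Then $z'$ has regular support. Every other entry satisfies

$$|z_v|=\frac{\sqrt p\,g_p(z_v)}{\sqrt{1-g_p(z_v)^2}}\le\sqrt{(R+1)p}\;g_p(z_v).$$

Hence $z''$ has mass at most $R\sqrt{(R+1)p}$ in each window. We also have $\|A(x-z)\|_*\le2\eta$.

We claim that $\operatorname{supp}x\subseteq\operatorname{supp}z'$. If not, let $u$ be the smallest point of $\Omega$ with $x_u\ne0$ and $z'_u=0$. Let $S$ and $T$ be the supports of $x$ and $z'$ in the local coordinate at $u$. Because $G\ge R\Delta L$, no point of the previous period lies in $(-L,0)$. Therefore $S\cap(-L,0)\subseteq T$. Consider

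$$f=H\,r_{T\cap(-L,N]}\,r_{S\cap(0,N]}.$$

The rational factor has poles of order at most $R$ at $k+i$ for $k\le0$, and of order at most $2R$ for $1\le k\le N$. By Lemma 4, $f$ is entire of type at most $\pi R\Delta$. It vanishes at every nonzero point of $(S\cup T)\cap(-L,N]$.

In $(-\frac12,\frac12)$, the set $T$ has at most $R$ points and $S\setminus\{0\}$ has at most $R-1$. Lemma 5 thus gives $|f(0)|\gtrsim F^{-(2R-1)}$ and $|f|\lesssim|H|$ on $\mathbb R$.

Apply (5) to $x-z$. Use the second bound in (12) for the points of $S\cup T$ outside $(-L,N]$. Use the first bound for $z''$ and for the right side of (5). This gives

$$F^{-(2R-1)}\lesssim|x_uf(0)|\lesssim\kappa e^{-\beta R\Lambda}+(\eta+\sqrt p)e^{(1-\beta)R\Lambda}\le3Y^{-4}F^{-(2R-1)},$$

where the last step is (9). The hidden factors multiply to at most $Y^2/16$, so this is a contradiction.

Consequently $x-z'$ has regular support. Lemma 6 with $h=x-z'$ and $h'=-z''$ yields

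$$\|z-x\|_\infty\le\tfrac14YF^{R-1}(\eta+\sqrt p).$$

By (9) this is less than $1/2$, and by (10) it implies the stated bound. □

### 2.4. The Optimal Noise Exponent

The next theorem shows that the exponent in Theorem 1 belongs to the problem and not to the method.

**Theorem 2.** *Let $1<\Delta<2$, $R\ge1$, and $\varepsilon>0$. There is a constant $C_1=C_1(\Delta,R,\varepsilon)$ with the following property. Suppose that $F\ge C_1$, $\kappa\ge C_1$, $M\ge2C_1\log X$, and $\Omega\supseteq F^{-1}\mathbb Z\cap[0,C_1\log X]$. Then there are admissible vectors $x,x'$ with different supports such that*

$$\|Ax-Ax'\|_\infty\le\kappa X^{-\gamma+\varepsilon}.$$

*Hence no estimator recovers the support of every admissible vector at this noise level.*

*Proof.* In this proof constants may also depend on $R$, and the parameters are chosen anew. Take $0<\delta<1/4$ such that

$$\beta=\Delta-1+4\delta<1,\qquad (1-2\delta)/\beta\ge\gamma-\varepsilon .$$

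Let $\Lambda$ be even with $\beta R\Lambda=(1-2\delta)\log X+O(1)$. It is large when $C_1$ is large. Choose $\Delta'\in[\Delta+\delta,\Delta+2\delta]$ so that $FR\Delta'$ is an integer. We measure length in units of $R\Delta'$ beamwidths. The grid step is then $\tau=1/(FR\Delta')$, and $1/\tau$ is an integer.

We shall obtain $x-x'$ from the residues of a meromorphic function.

*Step 1: the density of poles.* Take $\nu$ from Lemma 2. Choose an integer $Q\asymp\Lambda$ with $Q\ge2\ell_+$, so large that $|\nu(t)-\beta|\le\delta$ whenever $\operatorname{dist}(t,P\mathbb Z)\ge Q/2$. Put

$$\sigma(t)=1+\nu(t)+\nu(Q-t)-\beta-\delta .$$

For every $t$, one of $t$ and $Q-t$ is at distance at least $Q/2$ from $P\mathbb Z$. It follows that:

- $0\le\sigma\le2$ everywhere;
- $\sigma\le1$ on $(-\ell_-,0)$ and on $(Q,Q+\ell_-)$;
- $\sigma\ge2-2\delta$ on $(0,\ell_+)$.

Define $m_k$ and $D_\sigma$ by (8). Then $\bar m=\Delta+3\delta+O(\Lambda^{-2})$. Call an integer $k$ *active* if $1-\ell_-\le k\le Q+\ell_-$. An active $k$ with $m_k=2$ lies in $[1,Q]$, and there is at least one such $k$.

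Up to an additive constant, $V_\sigma$ equals $\tilde U(t)=U(t)+U(Q-t)+\beta\Lambda$. By Lemma 2, $\tilde U=O(\Lambda)$ on $\mathbb R$, and

$$\tilde U(t)=\Psi(\min(t,Q-t))+O(1)\qquad(|t|\le\Lambda^2/2). \tag{14}$$

*Step 2: the size of the poles.* Let $w_1(z)=(\operatorname{sinc}(z/\Lambda^{3/2}))^\Lambda$. This function has type $\Lambda^{-1/2}$, and $w_1(t)\asymp1$ for $t=O(\Lambda)$. In the strip $|\operatorname{Im}z|\le1/2$ it satisfies

$$|w_1(z)|\le\min\big(2,\,(2\Lambda^{3/2}/|z|)^\Lambda\big).$$

Set $\Phi=c\,(w_1/D_\sigma)^R$, where $c>0$ is defined by $c\,e^{-RV_\sigma}=X^\delta F^{-(2R-1)}e^{-R\tilde U}$. For active $k$, let $q_k$ be the modulus of $(z-k)^{Rm_k}\Phi(z)$ at $z=k$. Lemma 3, (6), and (14) give

$$q_k\le\Lambda^C\kappa X^{-\delta}\quad(k\text{ active}),\qquad q_k\ge\Lambda^{-C}X^\delta F^{-(2R-1)}\quad(1\le k\le Q). \tag{15}$$

For inactive $k$ with $|k|\le\Lambda^2/2$, we have $\tilde U(k)=(1-\beta)\Lambda+O(\log\Lambda)$. For larger $|k|$, the decay of $w_1$ outweighs the factor $e^{O(\Lambda)}$. Therefore

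$$\sum_{k\text{ inactive}}\ \max_{|z-k|=1/2}|\Phi(z)|\le\Lambda^CX^\delta F^{-(2R-1)}e^{-(1-\beta)R\Lambda}\le\Lambda^C\kappa X^{-\delta}e^{-R\Lambda}. \tag{16}$$

*Step 3: splitting the active poles.* Put $\bar\tau=\tau+1/\Lambda$, which is small when $C_1$ is large. For each active $k$ with $m_k\ge1$, let $\tau_k\le\bar\tau$ be a positive multiple of $\tau$, to be chosen below. Define

$$\tilde\Phi(z)=\Phi(z)\prod_k\prod_{j=0}^{Rm_k-1}\frac{z-k}{z-k-j\tau_k}.$$

Each active pole has now become $Rm_k$ simple poles at the grid points $v=k+j\tau_k$. Let $h_v$ be their residues.

On $[k,k+2R\bar\tau]$, the logarithmic derivative of $(z-k)^{Rm_k}\Phi(z)$ is $O(\log\Lambda)$. On the same interval, the new factors belonging to the other active integers have a product of modulus $\exp(O(\bar\tau\log\Lambda))$. Both estimates are harmonic sums. Hence

$$|h_v|=\frac{q_k\,\tau_k^{-(Rm_k-1)}}{j!\,(Rm_k-1-j)!}\exp\big(O(\bar\tau\log\Lambda)\big).$$

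Now $\exp(C\bar\tau\log\Lambda)\le C\Lambda^{C/F}$ and $\Lambda\le C\log\kappa\log F$. For large $F$, this expression is at most $C\log\kappa$. So there is a number $\Gamma=C\log\kappa$, independent of the choice of the $\tau_k$, such that

$$\Gamma^{-1}\le\frac{|h_v|}{q_k\tau_k^{-(Rm_k-1)}}\le\Gamma. \tag{17}$$

Choose $\tau_k$ as the least positive multiple of $\tau$ for which $q_k\tau_k^{-(Rm_k-1)}\le\kappa/\Gamma$. By (15), every spacing of at least $1/\Lambda$ satisfies this inequality, so indeed $\tau_k\le\bar\tau$. By (17), all residues satisfy $|h_v|\le\kappa$.

Suppose that $m_k=2$. If $\tau_k=\tau$, then (15) gives

$$q_k\tau_k^{-(2R-1)}\ge\Lambda^{-C}X^\delta\ge\Gamma .$$

If $\tau_k>\tau$, then $\tau_k-\tau\ge\tau_k/2$, and minimality gives

$$q_k\tau_k^{-(2R-1)}\ge4^{-R}\kappa/\Gamma\ge\Gamma ,$$

because $\kappa$ is large. In both cases $|h_v|\ge1$.

*Step 4: the two vectors.* If $m_k=2$, assign the first $R$ poles to $x$ with amplitudes $h_v$, and the last $R$ poles to $x'$ with amplitudes $-h_v$. If $m_k=1$, assign all $R$ poles to both vectors. In that case write $h_v=x_v-x'_v$ with $|x_v|=|x'_v|=\kappa$, which is possible since $|h_v|\le2\kappa$.

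Then $x-x'=h$ and the supports differ. Any $R+1$ points of either support span at least $R\Delta'(1-2R\bar\tau)\ge R\Delta$ beamwidths. After translation by an integer number of units, both supports lie in $F^{-1}\mathbb Z\cap[0,C_1\log X]$. Since $M\ge2C_1\log X$, both vectors are admissible.

*Step 5: the data.* Each entry of $Ah$ has modulus $|\sum_vh_ve^{-i\omega v}|$ for some $|\omega|\le\pi R\Delta'$. Consider large squares centered at 0 whose vertical sides pass through half-integers. On their boundaries, $|D_\sigma(z)|\ge c'e^{\pi\bar m|\operatorname{Im}z|}$ with $c'>0$ independent of the square. Since $\pi\bar m-\Lambda^{-1/2}\ge\pi\Delta'$, we have $\tilde\Phi(z)e^{-i\omega z}=O(|z|^{-2})$ there. So the sum of all residues of this function is zero.

The active residues are $h_ve^{-i\omega v}$. On the circles $|z-k|=1/2$ around the inactive integers, $|\tilde\Phi e^{-i\omega z}|\le\Lambda^C|\Phi|$. By (16),

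$$\|Ah\|_\infty\le\Lambda^C\kappa X^{-\delta}e^{-R\Lambda}\le\kappa X^{-(1-2\delta)/\beta}\le\kappa X^{-\gamma+\varepsilon}.$$

The snapshot $A(x+x')/2$ is consistent with both vectors, which proves the last assertion. □

The admissible class grows as $\Delta$ decreases. So for $\Delta\le1$, Theorem 2 rules out every fixed power of $X$ as a noise tolerance. It also shows that for $\Delta<2$ the tolerance tends to zero as $F\to\infty$ or $\kappa\to\infty$. Thus neither the grid nor the bound on the dynamic range can be dropped.

The guard cannot be dropped either. Take $K$ equispaced sources with $M/2<K\le M/\Delta$ and amplitudes $e^{2\pi i\xi_{m_0}v/M}$, where $m_0=\lceil M/2\rceil$. The snapshot equals $K$ at sensor $m_0$ and 0 at all the others. This holds for every rotation of the source positions.

## 3. A Sweep Algorithm for DOA Estimation

Model (13) is nonconvex, but we do not need to solve it. The beam pattern $H$ leads to a direct method that decides one grid point at a time. We return to the parameters of Section 2.2.

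Let $\phi(z)$ be the column vector whose $NR+1$ entries are

$$1\qquad\text{and}\qquad(z-k-i)^{-l},\quad1\le k\le N,\ 1\le l\le R .$$

On the real line all entries have modulus at most 1. Put $\mu=Y^{-3}F^{-(2R-1)}$. The $\Lambda^3$ integers $m_k$ that define $H$ do not depend on the data and are tabulated beforehand.

> **Algorithm 1: The sweep algorithm.**
>
> **Require:** $y$, $\Omega$, $\Delta$, $R$, $F$, $\kappa$, $\varepsilon$
>
> **Ensure:** the support $\hat S$
>
> Compute the numbers $\hat y_j$ by FFT and set $\hat S=\emptyset$.
>
> **for** $u\in\Omega$ in increasing order **do**
>
> 1. Use the local coordinate at $u$, and write $t_j=t(j)$.
> 2. Set $T=\{t(v):v\in\hat S\}\cap(-L,0)$.
> 3. Form $B=\sum_{|t_j|\le L\log M}\hat y_j\,H(t_j)\,r_T(t_j)\,\phi(t_j)\phi(t_j)^{\mathsf T}$.
> 4. Compute $\chi=\big[\phi(0)^{\mathsf T}(B^HB+\mu^2I)^{-1}\overline{\phi(0)}\big]^{-1}$.
> 5. If $\chi\ge Y^{-3}F^{-2(R-1)}$, add $u$ to $\hat S$.
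>
> **end for**

**Theorem 3.** *Let $1<\Delta<2$ and $\varepsilon>0$, and let $C_0$ and $\eta_*$ be as in Theorem 1. Suppose that the grid has a guard $G\ge C_0\log X$, that $x$ is admissible, and that $\|\zeta\|_*\le\eta\le\eta_*$. Then Algorithm 1 returns $\operatorname{supp}x$. It uses*

$$O\big(M\log M+n(\log X)^4\log M\big)$$

*arithmetic operations and evaluations of elementary functions. Every $z$ supported on the returned set with $\|Az-y\|_*\le\eta$ satisfies $\|z-x\|_\infty\le C_0^RX^\varepsilon F^{R-1}\eta$.*

*Proof.* We argue by induction and assume that all decisions before $u$ are correct. Let $S$ be the support of $x$ in the local coordinate at $u$, and let $c_s$ be the amplitude at $s\in S$. By the guard condition, $T=S\cap(-L,0)$.

The entries of $Hr_T\phi\phi^{\mathsf T}$ are entire by Lemma 4, so (5) applies to them. We obtain

$$B=\sum_{s\in S\cap[0,N]}c_sH(s)r_T(s)\,\phi(s)\phi(s)^{\mathsf T}+\mathcal E. \tag{18}$$

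By (12) and Lemma 5, the matrix $\mathcal E$ has three parts with the following operator norm bounds.

- The sources outside $(-L,N]$ contribute $\lesssim\kappa e^{-\beta R\Lambda}$.
- The noise contributes $\lesssim\eta e^{(1-\beta)R\Lambda}$.
- The omitted terms with $|t_j|>L\log M$ contribute $\lesssim\kappa e^{-\beta R\Lambda}$.

To see the third bound, note that $|A(j)^HA(v)|/M\le\min(1,1/(2\operatorname{dist}(j-v,M\mathbb Z)))$. Regularity then gives $|\hat y_j|\le CR\kappa\log M$. On the other hand, the sum of $\varrho(t_j)$ over the omitted indices is $\lesssim1/\log M$.

By (9), $\|\mathcal E\|_2\le\mu$. The number $\chi$ is the value of a constrained least squares problem:

$$\chi=\min\big\{\|Ba\|_2^2+\mu^2\|a\|_2^2:\ \phi(0)^{\mathsf T}a=1\big\}. \tag{19}$$

Let $S_+=S\cap(0,N]$. Partial fractions give $r_{S_+}=\phi^{\mathsf T}a_+$ for some vector $a_+$. Cauchy's estimate on the circles $|z-k-i|=1/2$ and Lemma 5(i) give $\|a_+\|_2\lesssim1$.

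*Case 1: $u$ is not a source.* The vector $a=a_+/r_{S_+}(0)$ is feasible in (19), and $\|a\|_2\lesssim F^R$ by Lemma 5(ii). It annihilates every term of the sum in (18), so $Ba=\mathcal Ea$. Hence

$$\sqrt\chi\le Y\mu F^R=Y^{-2}F^{-(R-1)},$$

and $u$ is rejected.

*Case 2: $u$ is a source.* For every feasible $a$, equation (18) gives

$$a_+^{\mathsf T}Ba=c_0\,r_{T\cup S_+}(0)+a_+^{\mathsf T}\mathcal Ea .$$

The set $T\cup S_+$ has at most $R-1$ points in $(-\frac12,\frac12)$, and $|c_0|\ge1$. Lemma 5(ii) therefore yields

$$F^{-(R-1)}\lesssim\|Ba\|_2+\mu\|a\|_2 .$$

Hence $\sqrt\chi\ge Y^{-1}F^{-(R-1)}$, and $u$ is accepted. This completes the induction.

For the cost, recall that $R\Lambda=O(\log X)$. At each grid point the sum defining $B$ has $O(\log X\log M)$ terms. Each term costs $O(\log^3X)$ operations, and so does the linear solve. The amplitude bound follows from Lemma 6 with $h=z-x$ and $h'=0$. □

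**Corollary 1.** *Fix $1<\Delta<2$, $R$, $F$, $\kappa$, and $\sigma_0$. Let the noise entries be independent circular complex Gaussians of variance $\sigma_0^2$. There is a constant guard $G$ such that the following holds for all large $M$. With probability at least $1-1/M$, Algorithm 1 recovers the support of every admissible vector in $O(M\log M)$ operations.*

*For any $\rho<1$, the parameters can be chosen so that this class contains vectors with at least $\rho M$ sources.*

*Proof.* Each $\hat\zeta_j$ has variance $\sigma_0^2/M$. A union bound gives $\|\zeta\|_*\le\sigma_0\sqrt{2\log M/M}$ with the stated probability. This bound tends to zero, while $\eta_*$ does not depend on $M$. Also $n\le FM$, so Theorem 3 applies with the stated cost.

For the last claim, take $\Delta=1+1/R$ with $R$ large, and use a uniform grid with integer $F$. The integers in $[0,M-G]$ that are not multiples of $R+1$ form a regular support. □

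The constant $C_0$ does not depend on $R$. This lets us cover random supports, which have no separation beyond the grid spacing.

**Corollary 2.** *Fix $F\ge2$ and $\rho<1$, and let $M$ be large. Suppose that each grid point is a source independently with probability at most $\rho/F$, and that the amplitudes are arbitrary with moduli in $[1,\kappa]$. There is a constant $C=C(F,\rho)$ with the following property. If $G\ge C\log(\kappa M)$ and $\|\zeta\|_*\le(\kappa M)^{-C}$, then with probability at least $1-1/M$ Algorithm 1 recovers the support in $O(M\log^5(\kappa M))$ operations.*

*Proof.* Choose $1<\Delta<2$ with $\rho\Delta<1$. A window of length $R\Delta$ contains at most $FR\Delta+1$ grid points. By the Chernoff bound, it contains more than $R$ sources with probability at most $e^{-cR}$ for large $R$, where $c=c(F,\rho)>0$.

It suffices to check the $n\le FM$ windows that begin at grid points. So the support is regular with the stated probability for some $R=O(\log M)$. Then $\log X=O(\log(\kappa M))$, and Theorem 3 applies. □

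Without a guard, uniqueness can fail, but the number of possible supports does not grow with the array.

**Corollary 3.** *Let $1<\Delta<2$ and $\varepsilon>0$, and let the grid have no guard. For every $y$, the admissible vectors $x$ with $\|Ax-y\|_*\le\eta_*$ have at most $X^{C\log F}$ different supports. A list containing all of them is produced by that many runs of Algorithm 1.*

*Proof.* Guess the support in $[0,R\Delta L)$ and start the sweep at the next grid point. The proof of Theorem 3 used the guard only to identify $S\cap(-L,0)$. Hence the correct guess leads to the correct support.

Each of the $L$ windows contains at most $3FR$ grid points and at most $R$ sources. So there are at most $(3eF)^{RL}\le X^{C\log F}$ guesses. □

## 4. Conclusion

For on-grid sources with bounded dynamic range and a guard sector, one snapshot determines the directions stably at every density below one source per beamwidth. This is twice the classical worst-case limit. In the new range $1<\Delta<2$, for fixed $R$ and large $F$ and $\kappa$, the largest tolerable noise relative to the maximal amplitude $\kappa$ is

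$$\big(\kappa F^{2R-1}\big)^{-1/(\Delta-1)+o(1)} .$$

The windowed fraction function model attains this exponent, and so does a sweep whose cost is nearly linear in the array and grid sizes.

The results are theoretical. We have not optimized the constants, which grow as $\Delta\to1$, and we report no simulations. Any mismatch between the sources and the grid must be counted as noise.

## References

[1] C. Wang, J. Che, F. Zhou, J. Hou, and C. Li, "Single snapshot DOA estimation by minimizing the fraction function in sparse recovery," *Mathematical Problems in Engineering*, 2020.

[2] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM Journal on Mathematical Analysis*, vol. 23, no. 5, pp. 1309–1331, 1992.

[3] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[4] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, "Conditioning of partial nonuniform Fourier matrices with clustered nodes," *SIAM Journal on Matrix Analysis and Applications*, vol. 41, no. 1, pp. 199–220, 2020.

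[5] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Communications on Pure and Applied Mathematics*, vol. 67, no. 6, pp. 906–956, 2014.

[6] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

[7] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 37, no. 7, pp. 996–1000, 1989.

[8] S. U. Pillai and B. H. Kwon, "Forward/backward spatial smoothing techniques for coherent signal identification," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 37, no. 1, pp. 8–15, 1989.

[9] H. Levinson and I. Viviano, "Recovery of integer signals from limited DFT samples: lattice methods and stability analysis," arXiv:2608.17024, 2026.

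[10] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[11] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870, 2026.

[12] J. E. Mazo, "Faster-than-Nyquist signaling," *Bell System Technical Journal*, vol. 54, no. 8, pp. 1451–1462, 1975.

[13] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Processing Letters*, vol. 26, no. 8, pp. 1167–1171, 2019.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Physical Review X*, vol. 2, Article ID 021005, 2012.

[15] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Transactions on Information Theory*, vol. 59, no. 11, pp. 7434–7464, 2013.

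[16] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, Germany, 1997.

[17] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proceedings of the IEEE*, vol. 57, no. 8, pp. 1408–1418, 1969.
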